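\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\usepackage[margin=1.15in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\eps}{\varepsilon}

\title{The Halfin--Whitt Threshold for FCFS Multiserver Jobs\\ with Arbitrary Server Needs and a Common Exponential Service Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the first-come first-served multiserver-job queue with Poisson arrivals and exponential durations whose rate is the same for all jobs. The number of servers $n$, the distribution of server needs and the load may scale together in any way, and a job may need all $n$ servers.

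We prove that one explicit parameter $\beta$ decides whether jobs wait. The queueing probability tends to $0$ if and only if $\beta\to\infty$, and to $1$ if and only if $\beta\to0$. For single-server jobs this is the Halfin--Whitt threshold. In general, the classical scale $1/\sqrt n$ is replaced by the relative fluctuation of demand plus the fraction of servers wasted at saturation. We also give explicit upper and lower bounds on the queueing probability, which agree up to constant factors and a small change in the arrival rate.

Our main tool is a comparison with an exactly solvable queue, in which jobs behind the head of the line abandon at the service rate. The exact solution and the upper bound hold under any finite, downward-closed packing constraint.
\end{abstract}

\section{Introduction}

Much of many-server queueing theory rests on a threshold found by Halfin and Whitt \cite{HW}. In an M/M/$n$ queue at load $\rho$, almost no job waits if $1-\rho\gg n^{-1/2}$, and almost every job waits if $1-\rho\ll n^{-1/2}$. This threshold tells an operator how much spare capacity to provide.

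Computing clusters fall outside that theory, because a job there holds many servers at once, and sometimes the whole machine. The multiserver-job (MSJ) model captures this feature. Under First-Come First-Served (FCFS) scheduling, a job that does not fit blocks every job behind it, so servers can sit idle while jobs wait.

Large MSJ FCFS systems have been analyzed in two limits. In the \emph{server-focused} limit, every job is small compared with the number of spare servers, and waiting vanishes \cite{WXH,HongWang}. In the \emph{load-focused} limit of Grosof and Ayhan \cite{GA}, the load reaches the stability boundary before $n$ grows. They treat the 1-and-$n$ system, whose jobs need one server or all of them. These limits leave a basic question unanswered:
\begin{quote}
For a given distribution of server needs, at what load does the system pass from almost no waiting to almost certain waiting?
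\end{quote}

We answer this question for every server-need distribution, assuming Poisson arrivals and a common exponential service rate. Let $\mu$ be the largest sustainable arrival rate and let $\rho=\lambda/\mu$. Let $Z_\mu$ be the number of servers that would be busy at arrival rate $\mu$ if servers were unlimited. We prove that the transition occurs exactly when
\[
\frac{1-\rho}{\rho}\quad\text{is of order}\quad \frac{\E|Z_\mu-n|}{n}.
\]
There is no condition on the number of classes, on the largest need, or on the tail of the need distribution.

The transition can be far from the square-root scale. If a fraction $n^{-\alpha}$ of jobs need all servers and the rest need one, with $1<\alpha\le3/2$, it occurs when $1-\rho$ is of order $n^{1-\alpha}\ln n$. For power-law needs with tail index $\alpha\in(1,2)$, it occurs at order $n^{1/\alpha-1}$.

The main difficulty is that the capacity lost to blocking can be as large as the spare capacity, so it must be accounted for exactly. Our key observation is that the FCFS queue has an explicit stationary distribution if all servers are sped up by the factor $e^V$, where $V$ is the service time still needed before every present job has started. The original queue lags behind this faster one by at most the content of a one-dimensional fluid queue. This comparison loses no capacity.

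Section~\ref{sec:prior} discusses prior work, Section~\ref{sec:model} defines the model, and Section~\ref{sec:main} states the results. Section~\ref{sec:prelim} contains preliminary estimates, and Section~\ref{sec:exact} contains the exact solution and the comparison. Sections~\ref{sec:r1}--\ref{sec:r3} treat the three regimes. Section~\ref{sec:examples} works out two examples, and Section~\ref{sec:conclusion} concludes.

\section{Prior work}\label{sec:prior}

\subsection{Stability under FCFS}

With a common exponential service rate, the MSJ stability threshold is known. Kipnis and Robert \cite{KR} studied the model as a storage process, and Rumyantsev and Morozov \cite{RM} gave the criterion for integer needs. Grosof, Harchol-Balter and Scheller-Wolf \cite{GHS} derived it from a product form for the saturated system. The invariance property used in Lemma~\ref{lem:batch} is a version of that product form. Baccelli, Olliaro, Ajmone Marsan and Marin \cite{BOAM} showed that the MSJ FCFS queue is monotone and separable, so that the saturation rule \cite{BF} applies.

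\subsection{Waiting under FCFS}

Explicit stationary solutions are known for two servers \cite{BG}. Mean response time is known in heavy traffic for fixed $n$ \cite{RESET}, and Grosof and Ayhan \cite{GA} determine how the heavy-traffic constant grows with $n$ in the 1-and-$n$ system.

The closest work to ours is by Wang, Xie and Harchol-Balter \cite{WXH}. With $J$ classes, largest need $k_{\max}$ and utilization $\hat\rho<1-k_{\max}/n$, they bound the queueing probability by $(3J\sqrt{k_{\max}/n}+k_{\max}/n)/(1-\hat\rho)$. They observe that the resulting sufficient condition for zero queueing is tight for a single class. Hong and Wang \cite{HongWang} improve the bound and find the order of the mean waiting time, assuming that $k_{\max}$ is at most a fixed fraction of the mean number of idle servers.

Both papers allow class-dependent service rates, which we do not. Neither applies when some job needs more servers than are typically idle. Our condition covers that case, and it is necessary as well as sufficient.

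\subsection{Related models and techniques}

If jobs that do not fit are dropped, the MSJ model has a product form \cite{AK}. Order-independent queues \cite{BKK} also have a product form, but the MSJ FCFS queue is not order independent \cite{WXH}. We observe that it becomes so under a particular abandonment rule.

Bounding a many-server queue by a more tractable modified queue is the approach of Gamarnik and Goldberg \cite{GG}. The proof of \eqref{eq:nowait} follows their idea, while the comparison in Section~\ref{sec:exact} uses a different modification. Inequality \eqref{eq:block} is a random-walk bound in the style of Kingman \cite{Kingman}. In Section~\ref{sec:r3} we bound fluctuations from below by a change of measure, a general strategy described by Chatterjee \cite{Chatterjee}.

\section{Model}\label{sec:model}

\subsection{Multiserver-job system}

There are $n$ servers, and jobs arrive in a Poisson process of rate $\lambda>0$. Job $j$ arrives at time $a_j$, needs $K_j\in\{1,\dots,n\}$ servers, and holds them for a duration $\xi_j\sim\mathrm{Exp}(1)$. The needs are i.i.d.\ copies of $K$, with $p_k=\PP(K=k)$. Arrival times, needs and durations are mutually independent.

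Call a multiset of needs \emph{feasible} if its sum is at most $n$, and let $\F$ be the family of feasible multisets. Some results hold under a general \emph{packing constraint}. By this we mean that $K$ takes values in a finite set of types, and that $\F$ is any finite family of multisets which contains all singletons and is closed under taking sub-multisets. Jobs that need several kinds of resources are an example. The term ``MSJ system'' always refers to the $n$-server constraint.

Under FCFS, job $j$ starts at time
\[
s_j=\min\big\{t\ge \max(a_j,s_{j-1}) : \{K_j\}\cup\{K_i: i<j,\ s_i+\xi_i>t\}\in\F\big\}.
\]
Induction on $j$ gives the following properties, which we call \emph{monotonicity} (see also \cite{BOAM}). Start times do not increase if jobs arrive earlier or if jobs are deleted. Shifting all arrival times by a constant shifts all start times by that constant.

Let $W$ be the stationary waiting time. Let $V$ be the stationary time until every job now present has started, so that $V>0$ exactly when some job is waiting. Since Poisson arrivals see time averages, $\PP(W>0)\ge\PP(V>0)$.

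We write $x\lesssim y$ if $x\le Cy$ for a universal constant $C$, and $x\asymp y$ if also $y\lesssim x$.

\subsection{Saturated system}

In the saturated system an infinite i.i.d.\ list of jobs is present at time $0$. Let $N\ge1$ be the length of the longest feasible prefix of the list. The saturated throughput is $\mu=1/\E[1/N]$ (see \cite{RM} or Lemma~\ref{lem:batch}), and by the saturation rule it is the stability threshold. We always assume $\lambda<\mu$, and we write $\rho=\lambda/\mu$ and $\eps=1-\rho$. The open system is then a positive recurrent quasi-birth-death process with finitely many phases, so its queue length has a geometric tail.

It is convenient to place the jobs of the list at the points of a unit-rate Poisson process on $(0,\infty)$. Let $\bc_y$ be the multiset of types in $(0,y]$. In an MSJ system, let $Z_y$ be its sum. Thus $\bc_y$ has the stationary law of an infinite-server system with arrival rate $y$. Define
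\[
U=\inf\{y:\bc_y\notin\F\},\qquad R=\lambda/U .
\]
Given the list, $U$ has the Gamma$(N+1)$ distribution, so $\E[1/U\mid\text{list}]=1/N$. Hence $\E R=\rho$, and we may regard $R$ as a random load. Our results use four quantities:
\[
\kappa=\E\Big|\frac{\mu}{U}-1\Big|,\qquad
\beta=\frac{1-\rho}{\rho\,\kappa},\qquad
b=\E(R-1)^+,\qquad
\pi_\infty(y)=\PP(\bc_y+K\notin\F).
\]
Here $\bc_y+K$ is $\bc_y$ with one independent job added. The number $\kappa\in(0,2]$ does not depend on $\lambda$. In an MSJ system, $\PP(U\le y)=\PP(Z_y>n)$, so all four quantities are determined by compound Poisson distributions.

\section{Main results}\label{sec:main}

We distinguish three regimes along a sequence of systems:
\begin{enumerate}
\item Server-focused: $\beta\to\infty$.
\item Critical: $\beta$ is bounded away from $0$ and $\infty$.
\item Load-focused: $\beta\to0$.
\end{enumerate}
All results assume Poisson arrivals, FCFS service and $\mathrm{Exp}(1)$ durations, as in Section~\ref{sec:model}.

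\begin{theorem}\label{thm:main}
Take any sequence of stable MSJ systems, with $n$, $(p_k)$ and $\lambda$ varying arbitrarily. Then
\[
\PP(W>0)\to0\iff\beta\to\infty,\qquad\qquad \PP(W>0)\to1\iff\beta\to0 .
\]
Moreover, in every MSJ system,
\begin{equation}\label{eq:kappa}
\kappa\;\asymp\;\frac{\E|Z_\mu-n|}{n}\;\asymp\;\frac{\E|Z_\mu-\E Z_\mu|}{n}+\Big(1-\frac{\mu\E K}{n}\Big).
\end{equation}
\end{theorem}
\begin{proof}
The four implications are Lemmas~\ref{lem:r1}, \ref{lem:r2a}, \ref{lem:r2b} and \ref{lem:r3}. Equation \eqref{eq:kappa} is part of Lemma~\ref{lem:demand}.
\end{proof}

The last expression in \eqref{eq:kappa} has a direct meaning. Its first term is the relative fluctuation of demand, and its second is the fraction of servers left idle at saturation. When $K\equiv1$, the first has order $n^{-1/2}$ and the second is zero, so we recover the Halfin--Whitt threshold. The next result estimates the queueing probability itself, however small it is.

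\begin{theorem}\label{thm:formula}
There is a universal constant $c>0$ such that, for every stable MSJ system and every $\delta\in(0,1)$,
\[
c\Big(\pi_\infty(\lambda)+\frac{b}{b+1-\rho}\Big)\le\PP(W>0)\le
\pi_\infty\Big(\frac{\lambda}{1-\delta(1-\rho)}\Big)+\frac2\delta\cdot\frac{b}{b+1-\rho}.
\]
The upper bound holds under every packing constraint.
\end{theorem}
\begin{proof}
For the upper bound, take $r=1-\delta\eps$ in Lemma~\ref{lem:compare} and use $\min(1,b/\eps)\le2b/(b+\eps)$. The lower bound is Lemma~\ref{lem:lower}.
\end{proof}

Intuitively, $\pi_\infty$ counts the jobs that would find too few servers even if no earlier job had been delayed. The second term counts the jobs caught in the backlog that such episodes leave behind. In Section~\ref{sec:examples} we give systems in which $\pi_\infty(\lambda)\to0$ but $\PP(W>0)\to1$.

The upper bound comes from an exact solution. In the \emph{impatient system}, each waiting job behind the head of the line abandons at rate $1$, while the job at the head never abandons. There $V$ is the time until every present job has started or abandoned.

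\begin{theorem}\label{thm:exact}
Consider the impatient system under any packing constraint, with any arrival rate $u>0$. The stationary probability that the jobs present have types $k_1,\dots,k_q$, in arrival order, is proportional to
\[
\prod_{i=1}^q\frac{u\,p_{k_i}}{i-\mathbf 1\{\{k_1,\dots,k_i\}\notin\F\}} .
\]
With $Y=\min(U,u)$, every bounded measurable $f$ satisfies
\[
\E f(V)=\frac{\E\big[Y^{-1}f(\ln(u/Y))\big]}{\E[Y^{-1}]} .
\]
\end{theorem}
\begin{proof}
See Section~\ref{sec:solve}.
\end{proof}

Finally, we return to the system without abandonment and identify the packing constraints that give zero queueing throughout the stability region.

\begin{theorem}\label{thm:packing}
Under every packing constraint, $\PP(V>0)\le2/\beta$. For a sequence of packing constraints and type distributions, $\PP(W>0)\to0$ at every fixed $\rho<1$ if and only if $\kappa\to0$.
\end{theorem}
\begin{proof}
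See Section~\ref{sec:r1up}.
\end{proof}

\section{Preliminary analysis}\label{sec:prelim}

Let $\eta=\E(1-R)^+$. Because $\E R=\rho$, we have
\begin{equation}\label{eq:basic}
\eta=\eps+b,\qquad b\le\E(R-\rho)^+=\E(\rho-R)^+=\rho\kappa/2 .
\end{equation}

\subsection{Starting a batch of jobs}

This subsection applies to every packing constraint. Let $T_J$ be the start time of job $J$ in the saturated system, with $T_0=0$. Let $T(t)=T_J$, where $J$ is an independent Poisson$(\lambda t)$ variable. By monotonicity, $T$ is superadditive: starting a batch takes at least the sum of the times needed to start its consecutive parts, each from an empty system.

\begin{lemma}\label{lem:batch}
We have $\E T_J=\E(J/N-1)^+$ and $\E T(t)=\E(tR-1)^+$. In particular, $t\rho-1\le\E T(t)\le t\rho$.
\end{lemma}
\begin{proof}
A completion deletes a uniformly chosen entry among the first $N$ entries of the list. We first check that this preserves the i.i.d.\ law. Fix a list and a type $k$, and let $j$ be the largest number such that $k$ together with the first $j$ entries is feasible. An inserted $k$ is in service exactly when it occupies one of the first $j+1$ positions, and then $j+1$ jobs are in service. So the law after a deletion has density $\sum_kp_k\,(j+1)/(j+1)=1$ with respect to the i.i.d.\ law.

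Hence the number $N_i$ of jobs in service after $i$ completions is distributed as $N$. At that moment job $J$ is waiting exactly when $i+N_i<J$, and the next completion takes mean time $1/N_i$. Summing over $i\ge0$ gives the first formula.

For the second, let $J$ be the number of Poisson points in $(0,\lambda t]$. If $J\le N$, then $tR<1$. Given $J$ and $N$ with $J>N$, the ratio $U/(\lambda t)$ is Beta$(N+1,J-N)$, so $tR$ has conditional mean $J/N$.
\end{proof}

\begin{lemma}\label{lem:block}
For every $t>0$,
\begin{gather}
\PP(W=0)\ge\eps,\label{eq:nowait}\\
\PP(V=0)\,\E(t-T(t))^+\le\E[t-T(t)]\le\eps t+1.\label{eq:block}
\end{gather}
\end{lemma}
\begin{proof}
Start the open system empty at time $0$, using the same jobs as the saturated system. Put $G_0=0$ and $G_j=\max_{i\le j}(a_i-T_i)$. Arrival times $(T_i)$ would produce start times $(T_i)$, so monotonicity gives $s_j\le T_j+G_j$. Thus job $j$ does not wait if $G_j>G_{j-1}$. Given this event, $G_j-G_{j-1}$ is $\mathrm{Exp}(\lambda)$, because $T_j+G_{j-1}\ge a_{j-1}$. So the expected number of the first $J$ jobs that do not wait is at least $\lambda\E G_J\ge J-\lambda\E T_J\ge J\eps$. This proves \eqref{eq:nowait}.

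In the stationary system, the jobs arriving in $(0,t]$ cannot start before time $V_0$. Hence $V_t\ge(V_0+T-t)^+$, where $T$ is a copy of $T(t)$ independent of $V_0$. Taking expectations and cancelling $\E V<\infty$ gives $\E(t-T-V_0)^+\le\E[t-T]$. Restricting the left side to $V_0=0$ proves \eqref{eq:block}.
\end{proof}

\subsection{Fluctuations of demand}

For an MSJ system, we use the following notation:
\begin{gather*}
Z=Z_\lambda,\qquad a=\E K,\qquad m=\lambda a,\qquad \Delta=n-m,\qquad \omega=\rho-m/n,\\
D=\E|Z-m|,\qquad \zeta=\lambda\E K^2/n^2,\qquad H(d)=\lambda\E[K\min(K,d)].
\end{gather*}
Thus $\Delta=n(\eps+\omega)$ is the mean number of idle servers. Let $K^*$ be the need located at $U$, so that
\begin{equation}\label{eq:last}
\PP(U\in dy,\,K^*=k)=p_k\,\PP(n-k<Z_y\le n)\,dy .
\end{equation}
Given $N$, the first $N$ needs are exchangeable, so $\E[Z_{U-}/U]=\E[Z_{U-}/N]=a$. Since $0\le n-Z_{U-}<K^*$, this gives
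\begin{equation}\label{eq:waste}
0\le n\omega=\lambda\E[(n-Z_{U-})/U]\le\lambda\E[K^*/U].
\end{equation}
We also use the standard compound Poisson identity
\begin{equation}\label{eq:mecke}
\E[(Z-m)\varphi(Z)]=\lambda\E\big[K(\varphi(Z+K)-\varphi(Z))\big],
\end{equation}
where $\varphi$ is bounded and $K$ is independent of $Z$.

\begin{lemma}\label{lem:demand}
In an MSJ system, the following hold for $0<\lambda\le\mu$.
\begin{enumerate}
\item[(i)] $\Delta\le\E(n-Z)^+\le6\eta n$, and $D\le2\E(n-Z)^+\le12\eta n$.
\item[(ii)] For all $d>0$, $D\le\sqrt{\lambda\E[K^2;K\le d]}+2\lambda\E[K;K>d]$. If $d=2D$, then $H(d)\ge d^2/11$.
\item[(iii)] If $d\ge2D$, then $H(d)\le2d^2$. Consequently $\zeta\lesssim\eta$.
\item[(iv)] $\rho\kappa\le2\omega+48D/n$.
\end{enumerate}
In particular, \eqref{eq:kappa} holds.
\end{lemma}
\begin{proof}
(i) Condition on $Z=n-z$ with $z>0$. The next interval of length $\lambda z/(2n)$ carries mean need $mz/(2n)\le z/2$. So with probability at least $1/2$ we have $U>\lambda(1+z/(2n))$, and then $1-R\ge z/(3n)$. Hence $\eta\ge\E(n-Z)^+/(6n)$. The other claims follow from $\Delta=\E[n-Z]$ and $D=2\E(m-Z)^+$.

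(ii) Split $Z$ into needs at most $d$ and needs above $d$. Bound the mean deviation of the first part by its standard deviation, and that of the second by twice its mean. At $d=2D$ this gives $d/2\le\sqrt{H}+2H/d$, which forces $H\ge d^2/11$.

(iii) Apply \eqref{eq:mecke} with $\varphi(z)$ equal to $z-m$ clipped to $[-2d,2d]$. The left side is at most $2dD\le d^2$. The right side is at least $H(d)\,\PP(|Z-m|\le d)\ge H(d)/2$. Taking $d=24\eta n$ gives $\lambda\E K^2\le(1+n/d)H(d)\lesssim\eta n^2$.

(iv) Let $u_0=n/a$. By \eqref{eq:basic}, $\rho\kappa/2\le\omega+(m/n)\E(1-u_0/U)^+$. Letting $y$ increase to $\min(U,2u_0)$ shows that
\[
n(1-u_0/U)^+\le\sup_{y\le2u_0}|Z_y-ay| .
\]
A centered process $M$ with independent increments satisfies $\E\sup_{y\le t}|M_y|\le8\E|M_t|$ \cite[Ch.~VII, Thm.~5.1]{Doob}. So the supremum has mean at most $8\lceil2n/m\rceil D\le24nD/m$, which proves (iv).

Finally, take $\lambda=\mu$, so that $\eta=\kappa/2$ and $\Delta=n\omega$. Parts (i) and (iv) give $n\kappa\asymp D+\Delta\asymp\E|Z-n|$.
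\end{proof}

\subsection{Total need in the system}

Let $S$ be the total need of all jobs in the stationary MSJ system. Then $V>0$ exactly when $S>n$, and an arrival waits exactly when $S+K>n$. Feeding the same jobs to an infinite-server system gives a coupling with $S\ge Z$.

Let $\varphi$ be convex, nondecreasing and Lipschitz, with left derivative $\varphi'$. A departure of need $k$ lowers $\varphi(S)$ by at most $k\varphi'(S)$, and the needs in service sum to at most $n$. The mean drift of $\varphi(S)$ is zero, so
\begin{equation}\label{eq:drift}
\lambda\E\big[\varphi(S+K)-\varphi(S)-K\varphi'(S)\big]\le\Delta\,\E\varphi'(S).
\end{equation}

\section{An exactly solvable reference system}\label{sec:exact}

This section applies to every packing constraint. Fix $u>0$ and let $r=\lambda/u$. The \emph{reference system} receives the same jobs as the original system and serves all of them in FCFS order. However, it measures service on a clock $\Theta(t)$ that runs at speed
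\[
A_t=r\,e^{\widetilde V_t}.
\]
Here $\widetilde V_t$ is the amount of clock time until every present job has started.

\subsection{Stationary distribution}\label{sec:solve}

Let $Y=ue^{-\widetilde V}$, and let $\bC$ be the multiset of present jobs that will be in service $\widetilde V$ clock units from now. By memorylessness, the residual durations of these jobs at that moment are i.i.d.\ $\mathrm{Exp}(1)$. Give a job with residual duration $\xi$ the \emph{position} $Ye^{-\xi}$, which is uniform on $(0,Y)$. Then $(Y,\bC)$ is a Markov process with the following dynamics.
\begin{itemize}
\item While $Y<u$, the level $Y$ increases at speed $YA=\lambda$.
\item While $Y=u$, each job in $\bC$ departs at rate $r$.
\item When a type $k$ job arrives, draw the positions. Lower $Y$, if necessary, to the largest level at which the jobs strictly below it, together with $k$, are feasible. These jobs and $k$ form the new $\bC$.
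\end{itemize}
From any state, the process reaches $(u,\emptyset)$ within a fixed time with probability bounded below. It is therefore ergodic.

\begin{lemma}\label{lem:stationary}
The stationary law of $(Y,\bC)$ is that of $(Y_*,\bc_{Y_*-})$, where $Y_*=\min(U,u)$. In particular, $A$ is distributed as $\max(R,r)$.
\end{lemma}
\begin{proof}
For $\bc\in\F$, let $|\bc|$ be its number of jobs, $q_y(\bc)=\PP(\bc_y=\bc)$, and $\bar p(\bc)=\PP(\bc+K\notin\F)$. The proposed law has density $f(y,\bc)=q_y(\bc)\bar p(\bc)$ on $0<y<u$ and an atom $q_u(\bc)$ at $y=u$. The Poisson probabilities satisfy
\begin{equation}\label{eq:poisson}
\partial_yq_y(\bc)=\Big(\frac{|\bc|}y-1\Big)q_y(\bc),\qquad
\sum_kp_k\,q_y(\bc-k)=\frac{|\bc|}{y}\,q_y(\bc),
\end{equation}
where the sum runs over the types present in $\bc$.

Under the proposed law, we may use the Poisson points themselves as the positions. After a type $k$ arrival, the new level is then the first $y$ with $\bc_y+k\notin\F$, capped at $u$. So the new state has density $q_y(\bc-k)\bar p(\bc)$ and atom $q_u(\bc-k)$. Averaging over $k$ and using \eqref{eq:poisson}, we see that an arrival multiplies the proposed law by $|\bc|/y$.

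For $y<u$, the balance equation is therefore $\lambda\partial_yf=\lambda(|\bc|/y-1)f$, which holds by \eqref{eq:poisson}. There is no flux at $y=0$, because $\bar p(\emptyset)=0$. At the atom, the inflows from arrivals, from motion and from departures sum to
\[
\lambda\frac{|\bc|}{u}q_u(\bc)+\lambda q_u(\bc)\bar p(\bc)+ru\,q_u(\bc)(1-\bar p(\bc))=(r|\bc|+\lambda)\,q_u(\bc).
\]
This equals the outflow. Finally, $A=\lambda/Y$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
In the impatient system, every job leaves at rate $1$ except a job blocked at the head of the line. So the first $i$ jobs have total departure rate $i-\mathbf 1\{\{k_1,\dots,k_i\}\notin\F\}$. This rate is positive and does not depend on their order or on later jobs. For any queue with this property, the stationary measure is the product over $i$ of the arrival rate of type $k_i$ divided by that total departure rate \cite{BKK}. This is the first formula.

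An arrival reaches the head of the line after time $V$, so it is served with probability $e^{-V}$. Jobs that abandon delay no one. The served jobs therefore form an FCFS queue with arrival rate $ue^{-V}=\lambda/A$. This is the reference system viewed on the clock $\Theta$. Its stationary law is the law in Lemma~\ref{lem:stationary} weighted by $A=\lambda/Y$, which is the second formula.
\end{proof}

The impatient system with $u=\lambda$ is obtained from the original system by deleting jobs. Monotonicity and Theorem~\ref{thm:exact} therefore give, for the original system,
\begin{equation}\label{eq:thin}
\PP(V>0)\ge\frac{\E[R;R>1]}{1+b}\ge\frac b2 .
\end{equation}

\subsection{Comparison with the original system}

When $r<1$, the reference clock runs slow while no job waits. This slowness pays for the periods in which the clock runs fast.

\begin{lemma}\label{lem:compare}
For every $r\in(0,1)$,
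\begin{gather}
\PP(V>0)\le\PP(R>r)+\frac b{1-r},\qquad
\PP(W>0)\le\pi_\infty(\lambda/r)+\frac b{1-r},\label{eq:up}\\
(1-r)\,\PP\big(V\le\ln(1/r)\big)\ge\eps-\E(r-R)^+.\label{eq:small}
\end{gather}
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:stationary},
\[
1-\E A=\eps-\E(r-R)^+=\E(1-A)^+-b .
\]
If $\E A\ge1$, then $b\ge(1-r)\PP(R\le r)$. Since $\pi_\infty(\lambda/r)\ge\PP(R>r)$, all three claims are then trivial. So assume $\E A<1$. Run the reference system in stationarity, and define the fluid queue
\[
B_t=\sup_{s\le t}\int_s^t(A_x-1)\,dx .
\]
It is stationary, and it is finite by ergodicity.

On the clock $\Theta$, the reference system is an ordinary FCFS queue with arrival times $\Theta(a_i)$. Let $\tilde s_j$ be its start times on that clock. Monotonicity gives
\[
s_j\le\tilde s_j+\sup_{i\le j}\big(a_i-\Theta(a_i)\big).
\]
This holds when the original system starts empty at any finite past time, and hence in its stationary limit. Writing $\widetilde W_j=\tilde s_j-\Theta(a_j)$, we obtain
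\begin{equation}\label{eq:dominate}
V_t\le\widetilde V_t+B_t,\qquad W_j\le\widetilde W_j+B_{a_j}.
\end{equation}

The fluid queue fills at rate $(A-1)^+$, whose mean is $b$. It drains at rate $(1-A)^+$ while it is positive. Rate conservation gives
\[
\E[(1-A)^+;B>0]=b,\qquad\text{and so}\qquad\E[(1-A)^+;B=0]=1-\E A .
\]
Since $A=r$ when $\widetilde V=0$, the first identity gives $\PP(B>0,\widetilde V=0)\le b/(1-r)$. Lemma~\ref{lem:stationary} gives $\PP(\widetilde V>0)=\PP(R>r)$ and $\PP(\widetilde W>0)=\pi_\infty(u)$. Now \eqref{eq:up} follows from \eqref{eq:dominate}, because arrivals see time averages.

In the second identity the integrand is at most $1-r$. Where it is positive, we have $V\le\widetilde V<\ln(1/r)$. This proves \eqref{eq:small}.
\end{proof}

\section{Regime 1: $\beta\to\infty$: Server-focused regime}\label{sec:r1}

We first show that queueing vanishes in this regime. We then prove a lower bound, valid at every stable load, that limits how quickly it can vanish.

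\subsection{Upper bound}\label{sec:r1up}

\begin{lemma}\label{lem:r1}
Under every packing constraint, $\PP(V>0)\le2/\beta$. If $\beta\to\infty$, then $\PP(W>0)\to0$.
\end{lemma}
\begin{proof}
Take $r=1-\eps/2$ and $u=\lambda/r$ in \eqref{eq:up}. By \eqref{eq:basic} and Markov's inequality, $\PP(R>r)$ and $b/(1-r)$ are each at most $\rho\kappa/\eps=1/\beta$. Adding one job to a Poisson configuration biases its law by $|\bc_u|/u$. So Cauchy--Schwarz gives
\[
\pi_\infty(u)=\E\big[|\bc_u|/u;\,\bc_u\notin\F\big]\le\sqrt{(1+1/u)/\beta}.
\]
Also $\pi_\infty(u)\le\PP(\bc_u\ne\emptyset)\le u$. The smaller of these two bounds tends to $0$, uniformly in $u$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:packing}]
Lemma~\ref{lem:r1} gives everything except the necessity of $\kappa\to0$. Suppose $\kappa\ge\kappa_0>0$ along a subsequence, and take $\rho=1-\kappa_0/8\ge3/4$. Then $b\ge\rho\kappa/2-\eps\ge\kappa_0/4$, so \eqref{eq:thin} gives $\PP(W>0)\ge\kappa_0/8$.
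\end{proof}

\subsection{Lower bound}

From here on we consider only MSJ systems. We write $P=\PP(V>0)$.

\begin{lemma}\label{lem:lower}
Every stable MSJ system satisfies $\PP(W>0)\ge\pi_\infty(\lambda)$ and $P\gtrsim b/(b+\eps)$.
\end{lemma}
\begin{proof}
The first claim follows from $S\ge Z$. The second says that $b\lesssim\eta P$. We may assume that $P$ is below a small universal constant, and in particular that $P\le1/4$. Let $d=24\eta n$, so that $\Delta\le d/4$ and $H(d)\le2d^2$ by Lemma~\ref{lem:demand}.

\emph{Step 1: large jobs carry little load.} Inequality \eqref{eq:drift} with $\varphi(s)=(s-n)^+$ gives
\[
\lambda\E[(S+K-n)^+;S\le n]\le\Delta P .
\]
By Lemma~\ref{lem:demand}(i), $\PP(Z\ge n-d/2)\ge1/2$. Hence $\PP(n-d/2\le S\le n)\ge1/4$. On this event, $S+K-n\ge K/2$ whenever $K>d$. Therefore
\begin{equation}\label{eq:big}
\lambda\E[K;K>d]\le8\Delta P\le2dP .
\end{equation}

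If $\eta\ge1/12$, the lemma follows from \eqref{eq:thin}. So assume from now on that $\eta<1/12$, which gives $m\ge n/2$.

\emph{Step 2: moderate values of $R$.} Apply \eqref{eq:mecke} with $\varphi(z)=\min((z-n-d)^+,d)$. Using $\PP(Z>n)\le P$, we get
\[
d\,\E[Z-n;Z>n+2d]\le d\lambda\E[K;K>d]+H(d)\,\PP(Z>n)\le4d^2P .
\]
Thus $\E(Z-n)^+\le6dP$. On the event $U<\lambda$, the need in $(U,\lambda]$ has conditional mean $m(1-1/R)$. So $\E(Z-n)^+\ge m\E(1-1/R)^+$, and
\begin{equation}\label{eq:moderate}
\PP(R\ge2)\le\E\min\big((R-1)^+,1\big)\le2\E(1-1/R)^+\lesssim\eta P .
\end{equation}

\emph{Step 3: large values of $R$.} It remains to show that $\E(R-2)^+\lesssim\eta P$. Let $t=\lceil1/\eta\rceil$. For $t'\le t$, the total work $\sum K_j\xi_j$ in a Poisson$(\lambda t')$ batch has mean $mt'$ and variance $2t'\zeta n^2$. At most $nT(t')$ of this work is done by time $T(t')$. The remainder has mean at most $n$, by memorylessness. Hence
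\begin{equation}\label{eq:deficit}
\E(t'-T(t'))^+\le t'\Delta/n+\sqrt{2t'\zeta}+1\le C_1
\end{equation}
for a universal constant $C_1$. Rearranging the first inequality in \eqref{eq:block} then gives
\begin{equation}\label{eq:excess}
\E(T(t)-t)^+\le P\,\E(t-T(t))^+\le C_1P .
\end{equation}

Split the batch into $2t$ consecutive independent Poisson$(\lambda/2)$ parts. Let $\tau_i$ be the time to start part $i$ from an empty system. Let $C_2=4C_1+1$. Let $\mathcal G_i$ be the event that the jobs before part $i$ and the jobs after it, each group started from empty, take total time at least $t-C_2$. By \eqref{eq:deficit} and Markov's inequality, $\PP(\mathcal G_i)\ge1/2$. On $\mathcal G_i$, superadditivity gives $T(t)-t\ge\tau_i-C_2$.

We have $\PP(\tau_j>0)=\PP(Z_{\lambda/2}>n)=\PP(R\ge2)$. By \eqref{eq:moderate} and the smallness of $P$, the probability that some $\tau_j$ is positive is at most $1/4$. So the event $\mathcal G_i\cap\{\tau_j=0\text{ for all }j\ne i\}$ has probability at least $1/4$, and it is independent of $\tau_i$. After intersection with $\{\tau_i>C_2\}$, these events are disjoint. Summing over $i$ gives
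\[
\E(T(t)-t)^+\ge\tfrac t2\,\E(\tau_1-C_2)^+ .
\]
With \eqref{eq:excess}, this yields $\E(\tau_1-C_2)^+\lesssim\eta P$. Finally, Lemma~\ref{lem:batch} and \eqref{eq:moderate} give
\[
\tfrac12\E(R-2)^+=\E\tau_1\le\E(\tau_1-C_2)^++C_2\,\PP(R\ge2)\lesssim\eta P.\qedhere
\]
\end{proof}

\section{Regime 2: $\beta$ of constant order: Critical regime}\label{sec:r2}

We now show that the queueing probability stays away from both $0$ and $1$ in this regime. In this section $d=24\eta n$, so again $\Delta\le d/4$ and $H(d)\le2d^2$.

\begin{lemma}\label{lem:r2a}
If $\PP(W>0)\to0$, then $\beta\to\infty$.
\end{lemma}
\begin{proof}
Along a subsequence with $\rho\to0$, we have $\beta\to\infty$ because $\kappa\le2$. So assume that $\rho$ is bounded away from $0$. Lemma~\ref{lem:lower} gives $b=o(\eps)$, and hence $d=O(\eps n)$.

We first show that $v=\lambda\E\min(K/d,1)^2$ tends to $0$. Add to $\bc_\lambda$ an independent Poisson collection of jobs, with mean $(8/v)\lambda p_k\min(k/d,1)$ for need $k$. The sum of $\min(K/d,1)$ over the added jobs has mean $8$ and variance at most $8$. So their total need exceeds $d$ with probability at least $1/2$. Since $\PP(Z\ge n-d)\ge3/4$, the enlarged configuration is infeasible with probability at least $3/8$. Its likelihood ratio with respect to $\bc_\lambda$ has second moment $e^{64/v}$. Cauchy--Schwarz gives
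\[
(3/8)^2\le e^{64/v}\,\PP(Z>n)\le e^{64/v}P,
\]
so $v\to0$. Lemma~\ref{lem:demand}(ii) and \eqref{eq:big} now give $D\le d\sqrt v+4dP=o(\eps n)$.

Fix $\delta\in(0,1)$ and let $y=\lambda/(\rho+\delta\eps)$. Since $\mu a\le n$, we have $n-ay\ge n(1-y/\mu)\ge n\delta\eps$. Therefore
\[
\PP(R\ge\rho+\delta\eps)=\PP(Z_y>n)\le\frac{\lceil1/\rho\rceil D}{n\delta\eps}\to0 .
\]
It follows that
\[
\rho\kappa/2=\E(R-\rho)^+\le\delta\eps+\eps\,\PP(R\ge\rho+\delta\eps)+b=(\delta+o(1))\eps .
\]
As $\delta$ is arbitrary, $\beta\to\infty$.
\end{proof}

\begin{lemma}\label{lem:r2b}
If $\PP(W>0)\to1$, then $\beta\to0$.
\end{lemma}
\begin{proof}
Suppose instead that $\beta\ge\beta_0>0$ along a subsequence. In this proof, constants may depend on $\beta_0$, and inequalities hold far enough along the subsequence. By \eqref{eq:nowait}, $\eps\to0$. By \eqref{eq:basic}, $\eta=O(\eps)$. So $d=o(n)$, and $\Delta\ge\eps n$ is of order $d$.

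Let $Z'_y\le Z_y$ count only needs at most $d$. For $z\ge1$, we have
\[
\lambda\E[1-e^{-zK/d};K\le d]\ge zm/d-z^2H(d)/d^2 .
\]
Consequently,
\begin{equation}\label{eq:chernoff}
\E e^{-zZ'_y/d}\le\exp\big(-(y/\lambda)(zm/d-2z^2)\big).
\end{equation}

\emph{Step 1: $S\le n+O(d)$ with constant probability.} Taking $z=1$ and $y=\lambda(1+x)$ in \eqref{eq:chernoff} gives, for $x>0$,
\[
\PP(R<1-x)\le\PP(Z_{\lambda(1+x)}\le n)\le e^{\Delta/d+2-x(m/d-2)}\le e^{3-x/(50\eta)} .
\]
So for a large constant $M$, the choice $r=1-M\eps$ satisfies $\E(r-R)^+\le\eps/2$. Then \eqref{eq:small} gives $\PP(V\le2M\eps)\ge1/(2M)$.

Given the current contents of the system, the need released in the next $2M\eps$ time units has mean at most $2M\eps n\le Md$. If $V\le2M\eps$, at least $S-n$ must be released in that time. Markov's inequality gives $\PP(V\le2M\eps,\ S>n+4M^2d)\le1/(4M)$. Therefore
\[
\PP(S\le n+4M^2d)\ge1/(4M).
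\]

\emph{Step 2: there is idleness near $S=n$.} Let $I$ be the number of idle servers and let $\varphi(s)=e^{(n-s)/d}$. By convexity, the drift of $\varphi(S)$ is at least $\varphi(S)(n-I-m)/d$. Its mean is zero, so Step 1 gives
\begin{equation}\label{eq:idle}
\E[\varphi(S)I]\ge\Delta\,\E\varphi(S)\ge c_1d
\end{equation}
for a constant $c_1>0$.

\emph{Step 3: blocking does not explain this idleness.} We show that $\E[\varphi(S)I;S>n]=o(d)$. When $S>n$, we have $\varphi(S)\le1$, and $I$ is smaller than the need at the head of the line. Fix $\delta\in(0,1)$ and distinguish three cases.
\begin{itemize}
\item The head of the line needs at most $\delta d$. This case contributes at most $\delta d$.
\item The largest need $k$ in the system exceeds $d/\delta$. Then $I\le k$ and $S\ge k+Z'_\lambda$, so $\varphi(S)I\le(d/\delta)e^{-1/\delta}\varphi(Z'_\lambda)$. By \eqref{eq:chernoff}, this case contributes at most $e^3(d/\delta)e^{-1/\delta}$.
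\item All needs are at most $d/\delta$, and the head of the line needs more than $\delta d$. Call this event $\mathcal H$. On $\mathcal H$, need is released at rate $n-I\ge n/2$. While any one job is at the head, at most $2d/\delta$ is released from states in $\mathcal H$. Jobs with need above $\delta d$ arrive at rate at most $H(d)/(\delta d)^2\le2/\delta^2$. So $\PP(\mathcal H)\le8d/(n\delta^3)\to0$, and this case contributes $o(d)$.
\end{itemize}
Letting $\delta\to0$ proves the claim.

\emph{Step 4: arrivals fit.} Let $X=(n-S)^+/d$. By \eqref{eq:idle} and Step 3, $\E[Xe^X]\ge c_1/2$. Since $S\ge Z$, \eqref{eq:chernoff} with $z=3$ shows that $\E[(Xe^X)^2]$ is bounded. The Paley--Zygmund inequality gives $\PP(S\le n-c_2d)\ge c_2$ for a constant $c_2>0$.

Jensen's inequality for the convex function $k\mapsto\int_0^k\min(x,d)\,dx$ gives $m\min(a,d)/2\le H(d)\le2d^2$. Hence $a=o(d)$, and $\PP(K\le c_2d)\to1$. So $\liminf\PP(W=0)\ge c_2$, a contradiction.
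\end{proof}

\section{Regime 3: $\beta\to0$: Load-focused regime}\label{sec:r3}

If demand fluctuates much more than blocking wastes, a drift argument shows that almost all jobs wait. Otherwise we show that a large waste forces the batch time $T(t)$ to fluctuate, and we apply \eqref{eq:block}.

\begin{lemma}\label{lem:r3}
Every stable MSJ system satisfies $\PP(W=0)\le\PP(V=0)\lesssim\beta^{1/7}$.
\end{lemma}
\begin{proof}
Let $L=1/\beta$, which we may assume exceeds a large universal constant. By \eqref{eq:basic} and Lemma~\ref{lem:demand},
\begin{equation}\label{eq:L}
\omega+\zeta\lesssim\eta\lesssim\eps L,\qquad\eps L=\rho\kappa\le2\omega+48D/n .
\end{equation}

\emph{Case 1: $\omega\le\eps L^{6/7}$.} Then $D\gtrsim n\eps L$ and $\Delta\le2n\eps L^{6/7}$. Let $d=2D$. Apply \eqref{eq:drift} to the function whose derivative rises linearly from $0$ at $n-d$ to $1$ at $n+d$ and is constant outside this interval. For $s\in[n-d,n]$,
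\[
\varphi(s+k)-\varphi(s)-k\varphi'(s)\ge\frac{k\min(k,d)}{4d}.
\]
So $\PP(n-d\le S\le n)\le4d\Delta/H(d)\le44\Delta/d$, by Lemma~\ref{lem:demand}(ii). Also $\PP(S<n-d)\le\Delta/d$, since the mean number of idle servers is $\Delta$. Hence $\PP(V=0)\le45\Delta/d\lesssim L^{-1/7}$.

\emph{Case 2: $\omega>\eps L^{6/7}$.} For $h\ge0$, thin the arrivals so that need $k$ arrives at rate $\nu_h(k)=\lambda p_ke^{-hk/n}$. Let $\rho(h)$, $m(h)$ and $\E_h$ refer to the thinned system. Let $Z^h$ be the compound Poisson process with jump rates $\nu_h$. Then $\rho(h)=\int_0^\infty\PP(Z^h_y>n)\,y^{-2}dy$.

The derivative of $\PP(Z^h_y>n)$ with respect to $\nu_h(k)$ is $y\,\PP(n-k<Z_y^h\le n)$. Applying \eqref{eq:last} and \eqref{eq:waste} to the thinned system, we obtain
\[
-\rho'(h)=\sum_k\frac kn\,\nu_h(k)\int_0^\infty\PP(n-k<Z^h_y\le n)\,\frac{dy}y
\;\ge\;\rho(h)-\frac{m(h)}n\;\ge\;\rho(h)-\frac mn .
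\]
Thus $\rho(h)-m/n\le\omega e^{-h}$. In the other direction, $\rho(h)\ge m(h)/n\ge m/n-h\zeta$. Together,
\begin{equation}\label{eq:tilt}
\omega(1-e^{-h})\le\rho-\rho(h)\le\omega+h\zeta .
\end{equation}

Let $t=1/\eps$, $T=T(t)$ and $G(h)=\E_h(t-T)^+$, and now fix $h=L^{-1/2}$. Lemma~\ref{lem:batch} and \eqref{eq:tilt} give
\[
G(h)\ge t(1-\rho(h))\ge t\omega h/2\ge L^{5/14}/2 .
\]
By monotonicity and $\E_0T\le t$, we have $\E_{4h}(T-t)^+\le\E_0(T-t)^+\le G(0)$. So Lemma~\ref{lem:batch}, \eqref{eq:L} and \eqref{eq:tilt} give
\[
G(4h)\le t(1-\rho(4h))+1+G(0)\lesssim L+G(0).
\]

Let $X$ be the total need of the batch divided by $n$. The likelihood ratio of the thinned batch is $e^{-hX-\psi(h)}$, where $\psi(h)=t\lambda\E[e^{-hK/n}-1]$. H\"older's inequality gives
\[
G(h)^4\le G(0)^3\,G(4h)\,e^{\psi(4h)-4\psi(h)} .
\]
The exponent is at most $8h^2t\zeta$, which is bounded by \eqref{eq:L}. Therefore $L^{10/7}\lesssim G(0)^3(L+G(0))$, so $G(0)\gtrsim L^{1/7}$. Finally, \eqref{eq:block} gives $\PP(V=0)\le2/G(0)$.
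\end{proof}

\section{Examples}\label{sec:examples}

\subsection{The 1-and-$n$ system}

Let $K=n$ with probability $p$, and $K=1$ otherwise. This is the system of \cite{GA} with equal service rates. Let $n\to\infty$ and $p\to0$. The distribution of $N$ gives
\[
\frac1\mu=p+\frac{(1-p)^n}n+p\sum_{j=1}^{n-1}\frac{(1-p)^j}j,
\qquad\text{so}\qquad
\theta:=\frac n\mu-1\sim np\,\ln\min(n,1/p).
\]
If $\theta=O(n^{-1/2})$, then \eqref{eq:kappa} shows that $\kappa$ has order $n^{-1/2}$, and the classical threshold survives. When $\theta$ is larger, our bounds are asymptotically exact.

\begin{theorem}\label{thm:1n}
In the 1-and-$n$ system, suppose that $n\to\infty$, $p\to0$ and $\theta\sqrt n\to\infty$. Then, uniformly over $\rho\in(0,1)$,
\[
\PP(W>0)=\frac{\rho\,\theta}{1-\rho+\theta}+o(1),\qquad\pi_\infty(\lambda)=o(1).
\]
\end{theorem}
\begin{proof}
Let $\eps_1=1-\lambda/n$. The main term equals $1-\eps/\eps_1$. Since $\eps_1\ge\theta/(1+\theta)$, we have $\eps_1\sqrt n\to\infty$ and $\lambda p\le np/(1+\theta)=o(\eps_1)$.

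For the upper bound, fix $\delta\in(0,1)$, and take $r=1-(1-\delta)\eps_1$ and $u=\lambda/r$. Then $u\le n(1-\delta\eps_1)$ and $u\le\lambda/\delta$. Hence
\[
\pi_\infty(\lambda)\le\pi_\infty(u)\le\PP(\mathrm{Poisson}(u)\ge n)+p(u+1)\to0 .
\]
Since $U$ is at most the $(n+1)$st Poisson point, $\eta\le\eps_1+O(n^{-1/2})$. Using $b=\eta-\eps$ in \eqref{eq:up} gives $\PP(W>0)\le(1-\eps/\eps_1)/(1-\delta)+o(1)$. Now let $\delta\to0$.

For the lower bound, choose $t$ with $t\eps_1\to\infty$ and $t\lambda p\to0$. Given that a batch contains no $n$-server job, $T(t)$ has mean at most $\lambda t/n$. So $\E(t-T(t))^+\ge e^{-t\lambda p}\eps_1t$, and \eqref{eq:block} gives $\PP(W=0)\le\eps/\eps_1+o(1)$.
\end{proof}

Take $p=n^{-\alpha}$. For $0<\alpha\le1$, the queueing probability is $\rho+o(1)$, as in a single-server queue. For $1<\alpha\le3/2$, the transition occurs when $1-\rho$ has order $n^{1-\alpha}\ln n$. For $\alpha>3/2$, it occurs at order $n^{-1/2}$.

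\subsection{Power-law needs}

Let $p_k$ be proportional to $k^{-1-\alpha}$ for $1\le k\le n$, with $\alpha\in(1,2)$ fixed. Constants here may depend on $\alpha$. We evaluate \eqref{eq:kappa}, taking $\lambda=\mu$.

By \eqref{eq:last}, \eqref{eq:waste} and $\mu\le n$, we have $\omega\le\E[Kg(K)]$, where
\[
g(k)=\int_0^\infty\PP(n-k<Z_y\le n)\,\frac{dy}{y}.
\]
The range $y\ge n/(4a)$ contributes $O(k/n)$, because $Z_y$ spends mean time at most $1$ at each integer. The range $y<n/(4a)$ contributes $O(n^{1-\alpha})$ if $k\le n/2$, by Chebyshev's inequality, and $O(\ln n)$ otherwise. Hence $\omega=O(n^{1-\alpha}\ln n)$, and $\mu$ has order $n$.

For $1\le d\le n$, $H(d)$ has order $nd^{2-\alpha}$. By Lemma~\ref{lem:demand}, $H(2D)\asymp D^2$, so $D$ has order $n^{1/\alpha}$. Since $\alpha+1/\alpha>2$, the fluctuation $D/n$ dominates $\omega$, and $\kappa$ has order $n^{1/\alpha-1}$. By Theorem~\ref{thm:main}, the queueing probability tends to $0$ if and only if $(1-\rho)n^{1-1/\alpha}\to\infty$. It tends to $1$ if and only if $(1-\rho)n^{1-1/\alpha}\to0$.

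\section{Conclusion}\label{sec:conclusion}

For the MSJ FCFS queue with Poisson arrivals and a common exponential service rate, we located the transition from zero queueing to certain queueing, for every server-need distribution and every joint scaling. Its width is the relative fluctuation of demand plus the fraction of servers wasted at saturation. The proof rests on an exactly solvable reference system, which also bounds the queueing probability under general packing constraints.

Several questions remain open. We identified the limiting queueing probability in the critical regime only for the 1-and-$n$ systems of Theorem~\ref{thm:1n}. The exponent $1/7$ in Lemma~\ref{lem:r3} is probably not optimal; in the M/M/$n$ queue it is $1$. Finally, the exact solution uses the common service rate, so class-dependent durations will require a different reference system.

\end{document}
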